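# CUBIC SADDLE VALUE PROBLEMS AND THE LIMITS OF SEMIDEFINITE UNIEXTREMAL PRINCIPLES

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Charnes replaced a constrained bilinear game by two dual linear programs, and asked for a similar removal of one extremization from nonlinear saddle value problems. We determine when semidefinite programs of polynomial size can do this, for concave-convex polynomials on compact convex sets classified by the degrees of their monomials. The reduction already fails for cubics. There is a cubic payoff, bounded by one on a product of two polytopes and having $O(N)$ variables, monomials and constraints, for which every semidefinite program giving the minimizer's worst-case loss function within a certain absolute constant has size $\exp(\Omega(N/\log^6N))$. Yet each player's best response problem is a semidefinite program of size $O(N)$.

The example combines terms of the types $pq^2$ and $q^3$. This combination and its mirror image are the only obstructions. For every downward closed degree pattern avoiding both, each player has an exact program of size linear in the dimensions and in the sizes of the best response problems. The lower bound uses no complexity hypothesis. It combines a smoothing lemma of Kothari and Lin with a coupling which hides a pseudo-solution of a parity system in the difference of two strategies.

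**Key Words.** Polyextremal Problems, Saddle Values, Constrained Games, Semidefinite Representations, Positive Semidefinite Rank.

## Table of Contents

1. Introduction: Reducing Two Extremizations to One
2. Assumptions and Definitions Underlying the Reduction Problem
3. Constructing the Programs and the Cubic Game
4. The Main Size Theorems
5. Relation of Theorems 2 and 3 to the Literature
6. A Simple Example of a Biquadratic Equilibrium
7. Conclusions

Appendix

References

## 1. Introduction: Reducing Two Extremizations to One

Charnes [4] observed in 1953 that a bilinear game with polyhedral constraints is a pair of dual linear programs. If the maximizer chooses $p$ in a nonempty polytope $P=\{p\ge0: Bp\le a\}$, then the minimizer's worst-case loss is

$$\max_{p\in P}p^TAq=\min\{a^Tx: B^Tx\ge Aq,\ x\ge0\}.$$

The minimizer thus keeps the variables $q$, adjoins the variables $x$, and faces a single extremization about as large as the data.

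Charnes, Gribik, Kortanek and Levine [5] record Charnes' problem of extending this reduction to nonlinear saddle functions. They solve it for $g(p)+p^TAq+h(q)$ with $g$ concave and $h$ convex, and indicate the same treatment for "functionally bilinear" sums $\sum g_i(p)a_{ij}h_j(q)$. Their programs are infinite linear programs. Juditsky and Nemirovski [11] give a calculus producing finite conic programs, which covers payoffs assembled from such pieces by convexity-preserving rules.

These constructions leave open whether the piecewise assembly is needed. Suppose that the payoff is a polynomial of low degree, and that each player's best response problem is a small semidefinite program. Must the game be one as well?

We show that it need not be. The counterexample has the form

$$K(p,q)=\sum_l p_l\,h_l(q)+h(q),\tag{1}$$

where $p$ ranges over a product of simplices, $q$ ranges over a product of simplices and intervals, the $h_l$ are convex quadratics, and $h$ is a sum of univariate polynomials of degree at most three. It departs from the payoffs of [5] in one respect: $K(p,\cdot)$ is convex for every admissible $p$, but $h$ alone is not. The game has size $O(N)$. Approximating its worst-case loss function within a certain absolute constant requires semidefinite programs of size $\exp(\Omega(N/\log^6N))$ (Theorem 2). Listing all pure strategies of the opponent costs $\exp(O(N))$, and so is nearly optimal.

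On the positive side, the bilinear term of [5] can be replaced by any concave-convex biquadratic term when the strategy sets are compact (Theorem 1). Together these results decide the question for every class of polynomials defined by a downward closed degree pattern (Theorem 3).

We begin by specifying what counts as a reduction.

## 2. Assumptions and Definitions Underlying the Reduction Problem

A game consists of

- (i) a nonempty compact convex set $P\subset\mathbb R^m$,
- (ii) a nonempty compact convex set $Q\subset\mathbb R^n$, and
- (iii) a continuous function $K$ on $P\times Q$, concave in $p$ and convex in $q$.

Its *marginal functions* are

$$\varphi(q)=\max_{p\in P}K(p,q),\qquad \psi(p)=\min_{q\in Q}K(p,q).$$

By the minimax theorem $\max\psi=\min\varphi$. The convex functions $K(p,\cdot)$ and $-K(\cdot,q)$ are the *sections* of the game. They are the objectives of the best response problems. Passing to affine hulls, we may assume whenever convenient that $P$ and $Q$ have interior points.

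**Definition.** A *semidefinite system of size $r$* is a set $\mathcal F=\{v\in\mathcal L:\Lambda(v)\succeq0\}$, where $\mathcal L$ is a finite-dimensional affine space and $\Lambda$ is an affine map into the symmetric $r\times r$ matrices. For a convex function $f$ on $Q$ and $\delta\geq0$, let $\operatorname{size}_\delta(f)$ be the least size of a system in variables $(q,t,\zeta)$ for which

$$\inf\{t:(q,t,\zeta)\in\mathcal F\}$$

is within $\delta$ of $f(q)$ on $Q$ and is $+\infty$ elsewhere. Write $\operatorname{size}=\operatorname{size}_0$.

Linear equations and auxiliary variables are free of charge. The coefficients are arbitrary reals and may depend on the game in any way.

**Definition.** The *psd rank* of a finite nonnegative matrix $S$ is the least $r$ such that $S(\omega,\omega')=\langle A(\omega),B(\omega')\rangle$ for positive semidefinite $r\times r$ matrices $A(\omega)$ and $B(\omega')$.

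**Definition.** A *degree pattern* is a finite set $\mathcal D\subset\mathbb Z_{\ge0}^2$ closed under decreasing either coordinate. A polynomial has pattern $\mathcal D$ if, for each of its monomials, the pair (degree in $p$, degree in $q$) belongs to $\mathcal D$. The pattern is *obstructed* if it contains both $(1,2)$ and $(0,3)$, or both $(2,1)$ and $(3,0)$.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. On a Boolean cube, $T_\tau$ is the noise operator which multiplies the part of degree $l$ by $e^{-\tau l}$. Equivalently, it resamples each bit with probability $1-e^{-\tau}$.

The following facts are standard [8, 25].

**Lemma 1.**

(i) *An affine function is nonnegative on a nonempty system $\mathcal F$ of size $r$ if and only if it agrees on $\mathcal F$ with $\langle B,\Lambda(\cdot)\rangle+\beta$ for some $B\succeq0$ and $\beta\ge0$. Hence these functions form a projection of a system of size $r+1$.*

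(ii) *Given finitely many points $q_\omega\in Q$ and affine minorants $\ell_{\omega'}$ of $f$, the matrix $f(q_\omega)-\ell_{\omega'}(q_\omega)+3\delta$ has psd rank at most $\operatorname{size}_\delta(f)+2$, for every $\delta>0$.*

**Proof.** (i) Take $v_0$ in the relative interior of $\mathcal F$. The kernel of $\Lambda(v_0)$ lies in the kernel of $\Lambda(v)$ for every $v$ in the affine hull of $\mathcal F$. Deleting it leaves a strictly feasible system on that hull, and conic duality applies. Agreement on $\mathcal F$ amounts to finitely many linear equations.

(ii) Choose feasible points $(q_\omega,t_\omega,\zeta_\omega)$ with $t_\omega\le f(q_\omega)+2\delta$. The matrix entry is

$$[t_\omega-\ell_{\omega'}(q_\omega)+\delta]+[f(q_\omega)+2\delta-t_\omega].$$

The first bracket is the value of an affine function nonnegative on $\mathcal F$, so (i) factors it with order $r+1$. The second is nonnegative and depends only on $\omega$. ∎

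## 3. Constructing the Programs and the Cubic Game

### Programs for biquadratic couplings

Suppose that $P$ and $Q$ have interior points and that

$$K(p,q)=g(p)+K_0(p,q)+h(q).\tag{2}$$

Here $g$ is continuous and concave, $h$ is continuous and convex, and $K_0$ is a concave-convex polynomial of degree at most two in $p$ and at most two in $q$.

Put $\hat p=(1,p)$ and $\hat q=(1,q)$, and let $\mathbf e$ denote the first unit vector. There is a linear map $\mathcal A$ with $K_0(p,q)=\langle\hat p\hat p^T,\mathcal A(\hat q\hat q^T)\rangle$. The role of the moment cones of [5] is played by

$$C_g=\{u:u^T\hat p\ge g(p)\text{ on }P\},\qquad C_h=\{v:v^T\hat q\le h(q)\text{ on }Q\}.$$

**Program I.** Find $V_I=\sup\,(p_0+t)$ from among $p\in P$, $p_0\le g(p)$, $v\in C_h$, $X$ and $t$, subject to

$$X\succeq0,\qquad X\mathbf e=\hat p,\qquad \mathcal A^*X+\tfrac12(\mathbf ev^T+v\mathbf e^T)-t\,\mathbf e\mathbf e^T\succeq0.$$

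**Program II.** Find $V_{II}=\inf\,(q_0+t)$ from among $q\in Q$, $q_0\ge h(q)$, $u\in C_g$, $Y$ and $t$, subject to

$$Y\succeq0,\qquad Y\mathbf e=\hat q,\qquad t\,\mathbf e\mathbf e^T-\tfrac12(\mathbf eu^T+u\mathbf e^T)-\mathcal AY\succeq0.\tag{3}$$

A cubic causes no difficulty when there is only one extremization.

**Lemma 2.** *Let $Q\subset\mathbb R^n$ be a projection of a system of size $s$. A polynomial $f$ of degree at most three which is convex on $Q$ has $\operatorname{size}(f)\le s+2n+2$.*

**Proof.** We may assume that $Q$ has interior points, so that $\nabla^2f\succeq0$ on $Q$. Given $q\in Q$, minimize $L(f)$ over linear functionals $L$ on cubic polynomials in $x$, subject to $L(1)=1$, $L(x)=q$ and

$$L\big((\lambda+v^Tx)^2\big)\ge0,\qquad L\big((\lambda x-v)^T\nabla^2f(x)(\lambda x-v)\big)\ge0\qquad\text{for all }(\lambda,v).$$

These are two matrix inequalities of order $n+1$, and evaluation at $q$ is feasible. Taylor's formula for a cubic reads

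$$f(x)=f(q)+\nabla f(q)^T(x-q)+(x-q)^T\big[\tfrac13\nabla^2f(q)+\tfrac16\nabla^2f(x)\big](x-q).$$

Thus every feasible $L$ has $L(f)\ge f(q)$. ∎

### The graph

Let $G=\mathbb F_2^{12}$ and $b=|G|=4096$. Consider a simple bipartite graph with $N$ *variables* $i$ and $M=b^4N$ *checks* $e$. Every check has degree $b-1$, and every variable has degree $\Delta=(b-1)b^4$.

Label the edges at each check by the nonzero elements $a\in G$. The edge $(e,a)$ leads to the variable $i(e,a)$ and carries a sign $\sigma(e,a)$. For $j\in G$ define $W_e^j:\mathbb R^N\to\mathbb R^G$ by

$$(W_e^jv)(\theta)=\frac1b\sum_{a\ne0}(-1)^{a\cdot(\theta+j)}\sigma(e,a)\,v_{i(e,a)},\qquad W_e=W_e^0.$$

Changing $j$ permutes the coordinates. Parseval's identity gives

$$|W_e^jv|^2=\frac1b\sum_{a\ne0}v_{i(e,a)}^2.\tag{4}$$

For $\gamma\in G$ let $\pi_\gamma(\theta)=\mathbf 1\{\theta=\gamma\}-1/b$. A sign vector $\xi$ *satisfies* $e$ if there is a $\gamma$ with $\sigma(e,a)\xi_{i(e,a)}=(-1)^{a\cdot\gamma}$ for all $a\neq0$. In that case

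$$W_e^j\xi=\pi_{\gamma+j}.\tag{5}$$

**Lemma 3.** *There is an $\alpha>0$ such that, for all large $N$, the graph and signs can be chosen so that:*

(i) *there is no cycle of length four, and any $t\le\alpha N$ nodes span at most $61t/60$ edges;*

(ii) *for every $v\in\mathbb R^N$,*

$$\frac1M\sum_e|W_ev|_\infty^2\le\frac{|v|^2}{12N}.\tag{6}$$

**Proof.** Use the bipartite configuration model. The probability that $t$ given nodes span $l\geq 61t/60$ or more edges is at most $\binom{\Delta t}{l}(t/N)^l$. Summing over sets of nodes bounds the probability that the sparsity condition fails by

$$\sum_{1\le t\le\alpha N}\big[C(t/N)^{1/60}\big]^t,$$

with $C$ constant. This tends to zero if $\alpha$ is small.

The numbers of double edges and four-cycles have independent Poisson limits, by the usual method of moments [24]. So neither occurs with probability bounded away from zero. By [3], a uniformly random simple biregular graph has, with probability tending to one, second singular value at most $\sqrt{b-2}+\sqrt{\Delta-1}+o(1)$. We may therefore fix a graph satisfying (i) whose second singular value is at most $2\sqrt\Delta$.

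Choose the signs independently and uniformly. Define a seminorm by $\nu(v)^2=(N/M)\sum_e|W_ev|_\infty^2$. Split a unit vector as $v'+v''$, where $v'$ retains the coordinates with $v_i^2>b/N$.

The vector $v'$ has fewer than $N/b$ nonzero coordinates. The projection of its vector of absolute values on the constant direction therefore has squared norm at most $1/b$. The top singular value of the graph is $\sqrt{(b-1)\Delta}$. Hence, for any signs,

$$\nu(v')^2\le\frac N{Mb^2}(\Delta+4\Delta)\le\frac5b.$$

The vector $v''$ lies in the symmetric convex body $\mathcal C=\{v:|v|\le1,\ v_i^2\le b/N\text{ for all } i\}$. Fix $v\in\mathcal C$. The random variables $N|W_ev|_\infty^2$ are independent and lie in $[0,b]$. A Rademacher sum $Z$ of variance $s^2$ has $\mathbb E\exp(Z^2/4s^2)\le\sqrt2$. By Jensen's inequality, the largest square among $b$ such sums has mean at most $4s^2\ln(2b)$. Consequently $\mathbb E\,\nu(v)^2<37/b$, and Hoeffding's inequality gives

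$$\Pr\{\nu(v)^2>38/b\}\le\exp(-2M/b^4)=\exp(-2N).$$

In its own norm, $\mathcal C$ has a $\frac12$-net of at most $5^N$ points. So for some choice of signs $\nu\le2\sqrt{38/b}$ throughout $\mathcal C$. Finally $(\sqrt5+2\sqrt{38})^2/b<1/12$. ∎

Fix such a graph and signs. Let $C_0$ be a bound, depending only on the degrees, on the number of variables within distance 14 of a variable. Let $R$ be the least power of two with $R\ge4\cdot10^4C_0^2$. Both are absolute constants.

### The game

The maximizer chooses a probability vector $p_e=(p_{e,j})_{j\in G}$ for every check. The minimizer chooses $q=(x,z,w)$ with

$$x\in[-R,R]^N,\qquad z_e\in\operatorname{conv}\{\pi_\gamma:\gamma\in G\},\qquad 0\le w_{e,j}\le24R^2.$$

The payoff, which has the form (1), is

$$K(p,q)=\frac{|x|^2}{2N}+\frac1M\sum_e\Big\{\sum_jp_{e,j}\big(6|z_e-W_e^jx|^2-w_{e,j}\big)-\sum_\theta z_e(\theta)^3\Big\}.\tag{7}$$

**Lemma 4.** *The function (7) is affine in $p$ and convex in $q$ on $P\times Q$.*

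**Proof.** Half of the second derivative in the direction $(\dot x,\dot z,\dot w)$ equals

$$\frac{|\dot x|^2}{2N}+\frac1M\sum_e\Big\{6\sum_jp_{e,j}|\dot z_e-W_e^j\dot x|^2-3\sum_\theta z_e(\theta)\dot z_e(\theta)^2\Big\}.$$

The numbers $z_e(\theta)+1/b$ form a probability vector. Thus for every $j$,

$$3\sum_\theta z_e(\theta)\dot z_e(\theta)^2\le3|\dot z_e|_\infty^2\le6|\dot z_e-W_e^j\dot x|^2+6|W_e\dot x|_\infty^2.$$

Average with the weights $p_{e,j}$ and apply (6). ∎

By (5) and (6), no sign vector satisfies all checks. Polynomials of small degree cannot detect this. In the next lemma, (a) and (b) follow the argument of [9, 21, 23], and (c) is the additional property that our coupling needs. Write $\xi^J=\prod_{i\in J}\xi_i$.

**Lemma 5.** *Let $D=\lfloor\alpha N/20\rfloor$. For large $N$ there is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ on $\{\pm1\}^N$ such that:*

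(a) *$\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ when $\deg f\le D/2$;*

(b) *on functions of a fixed set of at most $D/2$ variables, $\tilde{\mathbb E}$ is expectation under a probability distribution which satisfies every check contained in that set;*

(c) *if $J\ne\emptyset$ and $\tilde{\mathbb E}\xi^J\ne0$, then some $i\in J$ has two other members of $J$ within distance 14.*

**Proof.** Call a set $H$ of edges a *derivation* if its labels sum to zero at every check. Let $\partial H$ be the set of variables of odd degree in $H$, and let $\sigma(H)$ be the product of its signs. Derivations are closed under symmetric difference, and $\partial$ and $\sigma$ respect this operation.

Suppose $|H|\le\alpha N/2$, and let $\lambda$ count its *leaves*, the variables of degree one. Labels at a check are distinct and nonzero, so each check meeting $H$ has degree at least three in $H$. Hence $H$ meets at most $|H|/3+(|H|+\lambda)/2$ nodes. Lemma 3(i) yields

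$$|\partial H|\ge\lambda\ge0.3\,|H|.\tag{8}$$

Call $H$ *short* if $|H|\le\alpha N/6$. By (8), a short derivation is determined by its boundary. Also by (8), the symmetric difference of two short derivations is short if its boundary has at most $D$ elements. For $|J|\le D$ put $\tilde{\mathbb E}\xi^J=\sigma(H)$ if $J=\partial H$ for a short $H$, and put $\tilde{\mathbb E}\xi^J=0$ otherwise.

On sets of at most $D/2$ variables, the relation "$J\triangle J'$ is the boundary of a short derivation" is now an equivalence relation. The matrix $(\tilde{\mathbb E}\xi^J\xi^{J'})$ is block diagonal over its classes. Choosing a representative of a class writes its block as the outer product of a sign vector with itself. This proves (a).

Indicator functions are their own squares, so (a) gives the distribution in (b). The derivations supported at a single check $e$ show that, almost surely, $\prod\sigma(e,a)\xi_{i(e,a)}=1$ over every set of labels with sum zero. This says that $\xi$ satisfies $e$.

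For (c), let $H$ be a connected component of the short derivation with boundary $J$. It is itself a derivation, and its leaves belong to $J$. It has at least three leaves. This is clear if it meets one check, follows from the absence of four-cycles if it meets two, and follows from (8) if it meets more.

Suppose no leaf has two others within distance 14. Then every leaf is more than 14 away from some other leaf, and so begins a path of seven edges in $H$. Choose one such path for each leaf. No edge lies on three of them, since leaves whose paths meet are within distance 14. Thus $7\lambda\le2|H|$, contrary to (8). ∎

## 4. The Main Size Theorems

**Theorem 1.** *Let $K$ have the form (2). With $q$ held fixed, Program II has value $\varphi(q)$. With $p$ held fixed, Program I has value $\psi(p)$. In particular $V_I=V_{II}$ is the saddle value, and*

$$\operatorname{size}(\varphi),\ \operatorname{size}(-\psi)\ \le\ \operatorname{size}(-g)+\operatorname{size}(h)+m+n+3.$$

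**Proof.** Take a feasible point of Program II and any $p\in P$. The matrix $Y-\hat q\hat q^T$ is positive semidefinite with zero first row, and the quadratic part of $K_0(p,\cdot)$ is positive semidefinite. Evaluating the last matrix in (3) at $\hat p$ therefore gives

$$t\ge u^T\hat p+\langle\hat p\hat p^T,\mathcal AY\rangle\ge g(p)+K_0(p,q).$$

Hence $q_0+t\ge\varphi(q)$.

Conversely, set $Y=\hat q\hat q^T$ and $q_0=h(q)$. Let $p^*$ maximize $g+K_0(\cdot,q)$ on $P$, with value $t$. Let $\ell$ be the tangent plane of $K_0(\cdot,q)$ at $p^*$. First-order optimality gives $g+\ell\le t$ on $P$, so $u^T\hat p=t-\ell(p)$ defines a member of $C_g$. The quadratic $\ell-K_0(\cdot,q)$ is nonnegative on all of $\mathbb R^m$, which is the last condition in (3).

Program I is treated symmetrically. The size bound follows by describing $C_g$ and $C_h$ through Lemma 1(i). ∎

**Theorem 2.** *There are absolute constants $c,\delta>0$ such that, for every sufficiently large $N$, some game has the following properties.*

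(i) *$P$ and $Q$ are products of $O(N)$ simplices and intervals of bounded dimension.*

(ii) *$K$ is a cubic with $O(N)$ monomials, affine in $p$ and convex in $q$, and $|K|\le1$ on $P\times Q$.*

(iii) *Every section has size $O(N)$.*

(iv) *The marginal function satisfies*

$$\exp(cN/\log^6N)\le\operatorname{size}_\delta(\varphi)\le\operatorname{size}(\varphi)\le\exp(O(N)).$$

**Proof.** We use the game (7). It is bounded by an absolute constant, by which we divide at the end. Properties (i)–(iii) follow from its definition and Lemmas 2 and 4. The upper bound in (iv) holds because $\varphi$ is the maximum of the sections at the $b^M$ vertices of $P$. It remains to bound $\operatorname{size}_{0.1}(\varphi)$ from below. We verify the hypotheses of Theorem A1 of the Appendix.

*Step 1: the matrix.* A row index is a list $\omega=(\rho,\eta,\gamma)$. Here $\rho_i$ is an even residue modulo $2R$, $\eta_i$ is a sign, and $\gamma_e\in G$. Since $R$ and $b$ are powers of two, encoding each entry in binary makes the set $\Omega$ of rows a Boolean cube.

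Call $i$ *marked* if $\rho_i\equiv R$. Put $x_i=\eta_iR$ if $i$ is marked. Otherwise let $x_i$ be the representative of $\rho_i$ in $(-R,R)$. Define $q_\omega=(x,z,w)$ by

$$z_e=\pi_{\gamma_e},\qquad w_{e,j}=6|z_e-W_e^jx|^2.$$

By (4) this point lies in $Q$. The value $K(p,q_\omega)$ does not depend on $p$, so it equals $\varphi(q_\omega)$.

A column index is a list $\omega'=(y,\eta',j)$. Here $y_i$ is one of the $R$ odd integers in $(-R,R)$, $\eta'_i$ is a sign, and $j_e\in G$. Give the set $\Omega'$ of columns the uniform distribution. Let $p$ be the vertex of $P$ which selects the $j_e$, and let $\ell_{\omega'}$ be the tangent plane of $K(p,\cdot)$ at $(y,0,0)\in Q$. By Lemma 4 it is a minorant of $\varphi$.

The cubic terms have zero value and gradient at $z=0$. Therefore

$$S_0(\omega,\omega'):=\varphi(q_\omega)-\ell_{\omega'}(q_\omega)=\frac{|x-y|^2}{2N}+\frac6M\sum_e\big|\pi_{\gamma_e}-W_e^{j_e}(x-y)\big|^2-\kappa,\tag{9}$$

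where $\kappa=\sum_\theta\pi_0(\theta)^3=(1-1/b)(1-2/b)>0.99$.

*Step 2: the coupling.* Expression (9) would be negative if $x-y$ were a sign vector satisfying all checks and the $\gamma_e$ matched it. We imitate this situation using Lemma 5.

For any $\xi\in\{\pm1\}^N$, define $\hat\gamma_e(\xi)\in G$ by requiring $(-1)^{a\cdot\hat\gamma_e(\xi)}=\sigma(e,a)\xi_{i(e,a)}$ for the twelve unit vectors $a$. Given $\omega'$ and $\xi$, put

$$\rho_i\equiv y_i+\xi_i\pmod{2R},\qquad\gamma_e=j_e+\hat\gamma_e(\xi).$$

Call $i$ *exposed* if it is marked and at most one other marked variable lies within distance 14 of it. Let $I(\rho)$ be the set of exposed variables. Set $\eta_i=\xi_i$ on $I(\rho)$ and $\eta_i=\eta_i'$ elsewhere. This defines a row $\Phi(\omega',\xi)$.

Each bit of $\Phi(\omega',\xi)$ depends on a fixed set of at most $C_0$ coordinates of $\xi$. Let $d=\lfloor D/(2C_0)\rfloor$. For polynomials $f$ on $\Omega$ of degree at most $2d$, define

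$$L_{\omega'}(f)=\tilde{\mathbb E}\,f(\Phi(\omega',\xi)).$$

By Lemma 5(a), $L_{\omega'}(1)=1$ and $L_{\omega'}(f^2)\ge0$ for $\deg f\le d$.

*Step 3: the rows look uniform.* We claim that

$$\mathbb E_{\omega'}L_{\omega'}(f)=\mathbb E_\omega f\qquad(\deg f\le2d).\tag{10}$$

It is enough to consider a monomial $f=f_1(\rho,\gamma)\,\eta^J$. For each fixed $\xi$, the map $\omega'\mapsto(\rho,\eta',\gamma)$ is a bijection. Averaging first over $\eta'$ gives the identity

$$\mathbb E_{\omega'}f(\Phi(\omega',\xi))=\xi^J\;\mathbb E_{\rho,\gamma}\big[f_1(\rho,\gamma)\,\mathbf 1\{J\subseteq I(\rho)\}\big].$$

For $J=\emptyset$ this gives (10). If a nonempty $J$ is contained in some $I(\rho)$, then no member of $J$ has two others within distance 14, and Lemma 5(c) gives $\tilde{\mathbb E}\xi^J=0$. Thus both sides of (10) vanish whenever $J\ne\emptyset$.

*Step 4: the value is negative.* Fix $\xi$, let $x$ belong to the row $\Phi(\omega',\xi)$, and put $\varepsilon=x-y-\xi$. If $i$ is marked then $y_i+\xi_i=\xi_iR$. So $\varepsilon_i=0$ unless $i$ is marked but not exposed.

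That event requires marks at $i$ and at two other nearby variables. The marks are independent with probability $1/R$, and $|\varepsilon_i|\le2R$. Hence

$$\mathbb E_{\omega'}\varepsilon_i^2\le4R^2\cdot\frac{C_0^2}{R^3}\le10^{-4}.$$

It follows that $\mathbb E_{\omega'}(x_i-y_i)^2\le1.01^2$. If $\xi$ satisfies $e$, then (5) gives $\pi_{\gamma_e}-W_e^{j_e}(x-y)=-W_e^{j_e}\varepsilon$. By (4) this vector has mean square at most $10^{-4}$.

Each term of (9), indexed by a variable or a check, involves a bounded number of bits of $\omega$, and hence a bounded set of coordinates of $\xi$. Lemma 5(b) applies term by term and yields

$$\mathbb E_{\omega'}L_{\omega'}\big(S_0(\cdot,\omega')\big)\le\tfrac12(1.01)^2+6\cdot10^{-4}-0.99<-0.47.$$

The terms being averaged in (9) are bounded. The operator $T_\tau$ changes each of them by $O(\tau)$ pointwise and involves no new bits. Using Lemma 5(b) again, we can fix an absolute constant $\tau\in(0,1]$ such that $S=S_0+0.3$ satisfies

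$$\mathbb E_{\omega'}L_{\omega'}\big(T_\tau S(\cdot,\omega')\big)\le-0.1.$$

The matrix $S$ is nonnegative, bounded by an absolute constant, and of bounded degree in $\omega$. Also $d=\Theta(N)$. After rescaling, Theorem A1 shows that its psd rank is $\exp(\Omega(N/\log^6N))$. Lemma 1(ii) transfers this bound to $\operatorname{size}_{0.1}(\varphi)$. ∎

The bound persists if one asks only for saddle values under linear perturbations, whichever player's program is used.

**Corollary 2.1.** *For the game of Theorem 2, let $V(a)=\max_p\min_q\{K(p,q)+a^Tq\}$. Consider a semidefinite maximization in whose constraints $a$ enters affinely, or a semidefinite minimization in whose objective $a$ enters affinely. If its value is within $\delta$ of $V(a)$ for all $a$, then its size is at least $\exp(cN/\log^6N)-2$.*

**Proof.** In the first case the value has the form $\tilde V(a)=\sup\{t:(a,t,\zeta)\in\mathcal F\}$. By Lemma 1(i), the second case reduces to the first with one extra unit of size.

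By conjugacy, $\sup_a\{\tilde V(a)-a^Tq\}$ is within $\delta$ of $\varphi$ on $Q$ and is infinite elsewhere. It is at most $t'$ exactly when $t'+a^Tq-t\ge0$ on $\mathcal F$. Apply Lemma 1(i) and Theorem 2. ∎

**Theorem 3.** *Let $\mathcal D$ be a degree pattern.*

(i) *Suppose $\mathcal D$ is not obstructed. Every game of pattern $\mathcal D$ whose sections have size at most $s$ satisfies*

$$\operatorname{size}(\varphi),\ \operatorname{size}(-\psi)\le2s+m+n+3.$$

(ii) *Suppose $\mathcal D$ is obstructed. For every large $N$ there is a game of pattern $\mathcal D$ on two polytopes, with $|K|\le1$ and with dimensions and section sizes $O(N)$, for which $\operatorname{size}_\delta(\varphi)$ or $\operatorname{size}_\delta(-\psi)$ is at least $\exp(cN/\log^6N)$.*

**Proof.** (i) Passing to affine hulls preserves the pattern. If $(0,3)\notin\mathcal D$, then $K$ has degree at most two in $q$, and we take $h=0$ on $Q$. This function has size at most $s$, since $Q$ is a projection of the system for any section $K(p,\cdot)$.

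If $(0,3)\in\mathcal D$, then $(1,2)\notin\mathcal D$. Every monomial of degree at least two in $q$ is then free of $p$. Let $h$ be the sum of these terms. It differs from each section $K(p,\cdot)$ by an affine function, so it is convex and has size at most $s$.

Define $g$ in the same way. Then $K-g-h$ is biquadratic and concave-convex, and Theorem 1 applies.

(ii) The monomials of (7) have types $(1,2)$, $(1,1)$, $(0,2)$ and $(0,3)$. Use Theorem 2, exchanging the players and changing the sign if necessary. ∎

## 5. Relation of Theorems 2 and 3 to the Literature

Juditsky and Nemirovski [11] call a payoff conic representable if

$$K(p,q)=\inf\{f^Tp+t:(f,t,q,\zeta)\in\mathcal F\}$$

for a conic system $\mathcal F$. On a polytope $P$, the minimax theorem and linear programming duality turn such a representation into one of $\varphi$, at the cost of the inequalities defining $P$. Thus (7) has no semidefinite representation of polynomial size in their sense, whatever further rules are added to their calculus.

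Jeyakumar, Li and Vicente-Pérez [10] obtain exact semidefinite programs for SOS-convex polynomials with affinely parametrized polytopic or ellipsoidal uncertainty. Laraki and Lasserre [13] give convergent hierarchies for polynomial games. Theorem 1 and Lemma 2 are elementary instances of the Jensen inequality method for moment relaxations [14]. Their purpose here is to locate the boundary in Theorem 3.

Scheiderer [20] found convex semialgebraic sets with no exact semidefinite representation. His use of translates of a nonnegative polynomial suggested studying functions of $x-y$ as in (9).

Superpolynomial size bounds for explicit polytopes begin with Lee, Raghavendra and Steurer [15]. Kothari and Lin [12] proved nearly exponential bounds for approximating constraint satisfaction problems, and Pelleriti and Pokutta [18] proved exponential ones. Exponential or nearly exponential bounds are also known for problems solvable in polynomial time, namely perfect matching [17] and certain matroids [18]. In those results the feasible polytope is itself hard to describe. In Theorem 2 the strategy sets, the payoff and all sections have descriptions of linear size, and the cost arises in eliminating the second extremization.

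Theorem A1 is closest to Main Theorem 1 of [18], which tests each column at an actual string. We test it against a pseudo-expectation, at the price of logarithmic factors. The extension is needed because (9) is nonnegative on the whole cube.

The checks in Section 3 are the Hadamard predicate of [19], and the splitting into large and small coordinates in Lemma 3 follows the idea of [7]. The new ingredients are the game (7), whose convexity encodes unsatisfiability, and the coupling in Steps 2–4 of Theorem 2.

## 6. A Simple Example of a Biquadratic Equilibrium

A producer selects an activity level $p\in[0,1]$ and obtains the output $2p-p^2$. A buyer selects a contract grade $q\in[0,1]$ and pays $1+q^2$ per unit of output. The buyer charges $\frac54p$ for inputs and a fee of $\frac34q$. The net transfer is

$$K(p,q)=(2p-p^2)(1+q^2)-\tfrac54p-\tfrac34q.$$

Take $g=h=0$ in (2).

**Producer's Program (I).** Maximize $t$ subject to $0\le p\le1$, $x\ge p^2$, $v_0\le0$, $v_0+v_1\le0$ and

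$$\begin{pmatrix}\frac34p-x+v_0-t&\frac12v_1-\frac38\\[2pt]\frac12v_1-\frac38&2p-x\end{pmatrix}\succeq0.$$

The point $p=\frac12$, $x=\frac14$, $v=0$, $t=-\frac1{16}$ is feasible.

**Buyer's Program (II).** Minimize $t$ subject to $0\le q\le1$, $y\ge q^2$, $u_0\ge0$, $u_0+u_1\ge0$ and

$$\begin{pmatrix}t-u_0+\frac34q&-\frac12u_1-\frac38-y\\[2pt]-\frac12u_1-\frac38-y&1+y\end{pmatrix}\succeq0.$$

The point $q=\frac12$, $y=\frac14$, $u=0$, $t=-\frac1{16}$ is feasible.

The two values agree, so $(\frac12,\frac12)$ is an equilibrium. A cubic term in $q$ which is convex by itself could be added through Lemma 2. Theorem 2 concerns cubic terms whose concavity is offset by curvature that depends on the other player's choice.

## 7. Conclusions

For concave-convex polynomial games on compact convex sets, the degree pattern determines whether small semidefinite best response problems always yield small uniextremal programs. They do unless the pattern allows $pq^2$ together with $q^3$, or $p^2q$ together with $p^3$. With either combination, nearly exponential size can be necessary even for polyhedral strategy sets and constant accuracy.

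The obstruction concerns formulations rather than running time. The marginal function of (7) is convex and can be evaluated, along with a subgradient, in $O(N)$ arithmetic operations.

Our graph is obtained by random choice, and the constants are far from practical. We have not determined whether the factor $\log^6N$ can be removed.

## Appendix

We prove the psd rank bound used in Theorem 2. Let $\Omega$ be a Boolean cube of any dimension, with uniform measure. For a matrix function, $\|\cdot\|_t$ denotes the $L^t$ norm of the Frobenius norm. Let $\mathcal N$ multiply the part of degree $l$ by $l$, so that $T_z=e^{-z\mathcal N}$.

We use three known results.

1. (Stein [22, Chapter III].) $T_z$ is a contraction on $L^6$ for $|\arg z|\le\pi/6$.
2. (Marcinkiewicz and Zygmund.) A bounded real operator on $L^6$ has the same norm on functions with values in a Hilbert space.
3. (Kothari and Lin [12, Lemma 3.3], with moment order $2k$.) For $\tau>0$ there is a constant $C_\tau\ge1$ with the following property. If $A$ is an $r\times r$ matrix function on $\Omega$ with $0\preceq A\preceq I$, and $k\ge2$ is an integer, then $T_\tau A=FF^T$ for a rectangular matrix function $F$ satisfying

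$$\|\mathcal N^kF\|_2\le\sqrt r\,\big(C_\tau k\log^2(2k)\big)^k.\tag{A.1}$$

The next lemma is a form of the tail space estimates of Mendel and Naor [16] and of Eskenazis and Ivanisvili [6]. We include a proof.

**Lemma A1.** *For $0<s\le1$ and an integer $d\ge1$, there is a real linear operator $Z$, with range in the polynomials of degree at most $d$, such that*

$$\|T_s-Z\|_{6\to6}\le\exp(-ds^3/1000).$$

**Proof.** Let $\Sigma=\{z:|\arg z|\le\pi/6,\ |z|\le10\}$, including the origin. Let $\chi$ be a finite linear combination of the functions $e^{-lz}$ with $l>d$, and suppose $|\chi|\le1$ on $\Sigma$.

The set $\Sigma$ contains the segment $\operatorname{Re}z=6$, $|\operatorname{Im}z|\le\pi$. The maximum principle in the variable $e^{-z}$ therefore gives $|\chi(z)|\le e^{-d(\operatorname{Re}z-6)}$ for $\operatorname{Re}z\ge6$. In particular $|\chi|\le e^{-d}$ on the arc of $\Sigma$.

On the two straight sides $\operatorname{Re}z^3=0$. Thus $|\chi(z)\exp(dz^3/1000)|\le1$ on the boundary of $\Sigma$, and so $|\chi(s)|\le\exp(-ds^3/1000)$.

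By the Hahn–Banach and Riesz theorems, there is a complex measure $\mu$ on $\Sigma$, of total variation at most $\exp(-ds^3/1000)$, with $\int e^{-lz}d\mu=e^{-ls}$ for all $l>d$. Take $Z=T_s-\operatorname{Re}\int T_z\,d\mu$ and apply Stein's theorem. ∎

**Lemma A2.** *Fix $\tau>0$. For $A$ and $k$ as in (A.1), there is a matrix polynomial $F_0$ of degree $O_\tau(k\log^6(2k))$ such that*

$$\|T_\tau A-F_0F_0^T\|_2\le8r\,2^{-k}.$$

**Proof.** Take $F$ from (A.1). Since $FF^T\preceq I$, we have $\|F\|_\infty\le\sqrt r$. Put

$$s=\frac{2^{-11}}{e\,C_\tau\log^2(2k)},\qquad U=\sum_{j<k}\frac{(2s\mathcal N)^j}{j!}\,T_s.$$

The disc $|z-s|\le s/2$ lies in Stein's sector. Cauchy's estimate gives $\|\mathcal N^jT_s\|_{6\to6}\le j!\,(2/s)^j$. Hence $\|U\|_{6\to6}\le4^k/3$, and

$$\|F-T_sUF\|_6\le4^k\sqrt r.$$

On degree $l$, the operator $I-T_sU$ multiplies by the probability that a Poisson variable of mean $2sl$ is at least $k$. This probability is at most $(2sl)^k/k!$. So (A.1) and $k!\ge(k/e)^k$ give

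$$\|F-T_sUF\|_2\le2^{-10k}\sqrt r.$$

Hölder's inequality, with weights $\frac14$ on $L^2$ and $\frac34$ on $L^6$, yields $\|F-T_sUF\|_4\le2^{-k}\sqrt r$.

Apply Lemma A1 with degree $\lceil3000k/s^3\rceil$, and let $F_0=ZUF$. Then

$$\|T_sUF-F_0\|_6\le e^{-3k}4^k\sqrt r\le2^{-k}\sqrt r.$$

Thus $\|F-F_0\|_4\le2^{1-k}\sqrt r$, and

$$\|FF^T-F_0F_0^T\|_2\le2\|F\|_4\|F-F_0\|_4+\|F-F_0\|_4^2\le8r\,2^{-k}.\qquad∎$$

**Theorem A1.** *For all $\tau,\epsilon>0$ there is a $c>0$ such that the following holds for sufficiently large $d$. Let $\Omega'$ be a finite probability space. For $\omega'\in\Omega'$, let $L_{\omega'}$ be a linear functional on the polynomials of degree at most $2d$ on $\Omega$. Assume that*

(a) *$L_{\omega'}(1)=1$, and $L_{\omega'}(f^2)\ge0$ for $\deg f\le d$;*

(b) *$\mathbb E_{\omega'}L_{\omega'}(f)=\mathbb E_\omega f$ for $\deg f\le2d$.*

*If $S:\Omega\times\Omega'\to[0,1]$ has degree at most $d$ in its first argument and*

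$$\mathbb E_{\omega'}L_{\omega'}\big(T_\tau S(\cdot,\omega')\big)\le-\epsilon,$$

*then $S$ has psd rank at least $\exp(cd/\log^6d)$.*

**Proof.** Let $S=\langle A(\omega),B(\omega')\rangle$ be a factorization of least order $r$. We first rescale it, in the spirit of [2]. By minimality, some convex combination of the $B(\omega')$ is nonsingular. Take one of largest determinant, and make it the identity by a change of basis. First-order optimality gives $\operatorname{tr}B(\omega')\le r$. Moreover $\operatorname{tr}A(\omega)$ is a convex combination of entries of $S$, so $A\preceq I$.

Choose $k=\Theta_\tau(d/\log^6d)$ so that Lemma A2 supplies an $F_0$ of degree at most $d/2$. Let $E$ be the part of $T_\tau A-F_0F_0^T$ of degree at most $d$. Then $\|E\|_2\le8r2^{-k}$. Since $S$ has degree at most $d$,

$$T_\tau S(\cdot,\omega')=\langle F_0F_0^T,B(\omega')\rangle+\langle E,B(\omega')\rangle.$$

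The first term is a sum of squares of polynomials of degree at most $d/2$, so $L_{\omega'}$ is nonnegative on it.

For the second term, (a) implies $L_{\omega'}(f)^2\le L_{\omega'}(f^2)$ when $\deg f\le d$. Apply this to each entry of $E$, and then use (b):

$$\epsilon\le r\,\mathbb E_{\omega'}\|L_{\omega'}(E)\|_F\le r\Big(\mathbb E_{\omega'}L_{\omega'}\big(\|E\|_F^2\big)\Big)^{1/2}=r\|E\|_2\le8r^22^{-k}.$$

Hence $r\ge\sqrt{\epsilon/8}\;2^{k/2}$. ∎
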